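# DPM-Solver-v3 Revisited: Simplified Convergence Proof with a Comparison Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast samplers for diffusion probabilistic models (DPMs) integrate an ODE with high-order multistep methods. The main convergence theorem for DPM-Solver-v3 states that its $(n+1)$-th order predictor has global error $O(h^{n+1})$. Existing proofs of such results estimate a truncation error and then study how it accumulates. In this work, we compare the solver's polynomial with one arbitrary polynomial, which reduces the analysis to a single inequality $R_{m+1}\le(1+Kh_m)R_m$. The proof uses only Lagrange's formula and $1+u\le e^u$, and the rate follows on choosing a Taylor polynomial. It covers every order and variable steps, needs neither small steps nor the assumption $h=O(1/M)$, and extends to the corrector in a few lines. We also show that two uniform bounds used tacitly in the original proof cannot be omitted.

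## 1 Introduction

Sampling from a DPM amounts to solving an ODE whose right-hand side contains a neural network. Because network evaluations are expensive, many samplers treat a linear part of the ODE exactly and reuse earlier evaluations for the rest [1, 2, 3, 4]. DPM-Solver-v3, due to Zheng, Lu, Chen and Zhu [1], adapts this splitting to the model through three coefficient functions, the *empirical model statistics* (EMS). Its main guarantee is global convergence of order $n+1$ for every $n\ge0$ [1, Theorem 3.3].

The original proof inverts a Vandermonde system to bound the error of each estimated derivative, repeats the calculation for inexact inputs, and solves an inhomogeneous recursion. The classical analysis of Adams methods [5, 6, 7, 8] is shorter. It still needs a second interpolant built from exact values, a remainder formula for that interpolant, and a summation of the propagated truncation errors.

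In this work, we remove these three steps. A single application of Lagrange's formula handles the approximation error and the inherited error together. The resulting bound holds without differentiating the model, and the convergence theorem is one instance of it.

## 2 Background

### 2.1 The Diffusion ODE and Its Exact Solution

Operations on vectors in $\mathbb R^D$ are element-wise, and $\|\cdot\|$ is the maximum norm. The half log-SNR $\lambda$ ranges over a fixed compact interval $I$, on which the noise schedule $\alpha_\lambda,\sigma_\lambda$ is smooth and positive. We fix a $C^1$ solution of

$$
\frac{dx_\lambda}{d\lambda}=\frac{\dot\alpha_\lambda}{\alpha_\lambda}x_\lambda-\sigma_\lambda\epsilon_\theta(x_\lambda,\lambda). \tag{1}
$$

Let $\lambda_0<\dots<\lambda_M$ partition $I$, with $M>n$. Write $h_m=\lambda_{m+1}-\lambda_m$, $h=\max_m h_m$ and $x_m=x_{\lambda_m}$.

Given coefficients $l,s,b:I\to\mathbb R^D$, the parameterization of [1, Eq. (8)] based at $\lambda_m$ is

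$$
g_m(x,\lambda)=e^{-\int_{\lambda_m}^{\lambda}s}\,\frac{\sigma_\lambda\epsilon_\theta(x,\lambda)-l_\lambda x}{\alpha_\lambda}-B_m(\lambda),
\qquad
B_m(\lambda)=\int_{\lambda_m}^{\lambda}e^{-\int_{\lambda_m}^{r}s}\,b_r\,dr .
$$

Put $\gamma_m(\lambda)=g_m(x_\lambda,\lambda)$. Then Eq. (1) reads

$$
\dot x_\lambda=(\dot\alpha_\lambda/\alpha_\lambda-l_\lambda)x_\lambda-\alpha_\lambda e^{\int_{\lambda_m}^{\lambda}s}(B_m+\gamma_m),
$$

and variation of constants gives

$$
x_{m+1}=a_mx_m-\int_{\lambda_m}^{\lambda_{m+1}}W_m\,(B_m+\gamma_m)\,d\lambda, \tag{2}
$$

where

$$
a_m=e^{\int_{\lambda_m}^{\lambda_{m+1}}(\dot\alpha/\alpha-l)},\qquad
W_m(\lambda)=\alpha_{\lambda_{m+1}}\,e^{-\int_{\lambda}^{\lambda_{m+1}}l+\int_{\lambda_m}^{\lambda}s}.
$$

### 2.2 The Multistep Solver

Let $n\le m<M$. A *step* takes a base point $z$, a set $J\subset\{m-n,\dots,m+1\}$ of $n+1$ indices, and points $\hat x_j$ for $j\in J$. It forms the polynomial $P$ of degree at most $n$ with $P(\lambda_j)=g_m(\hat x_j,\lambda_j)$ for $j\in J$, and returns

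$$
z^+=a_mz-\int_{\lambda_m}^{\lambda_{m+1}}W_m\,(B_m+P)\,d\lambda. \tag{3}
$$

This is the update of [1]. The linear system for the estimated derivatives $\hat g^{(k)}$ in [1, Eq. (13)] says exactly that $\sum_{k=0}^n\hat g^{(k)}(\lambda-\lambda_m)^k/k!$ interpolates the data, so [1, Eq. (14)] is Eq. (3).

**Predictor.** Starting from $\hat x_0,\dots,\hat x_n$, take $z=\hat x_m$ and $J=\{m-n,\dots,m\}$, and set $\hat x_{m+1}=z^+$. We write $e_i=\hat x_i-x_i$.

**Predictor-corrector.** For $n\ge1$, [1, Algorithm 2] also keeps corrected points $\hat x_i^c$ and takes two steps from $z=\hat x_m^c$. The choice $J=\{m-n,\dots,m\}$ gives $\hat x_{m+1}$, and then $J=\{m-n+1,\dots,m+1\}$ gives $\hat x_{m+1}^c$. Its cache update keeps the interpolation data equal to the values at the uncorrected points.

## 3 Method

We first describe the comparison, then state the local and global bounds. Appendix B.1 lists the hypotheses: continuous coefficients (H1), a Lipschitz model (H2), controlled growth of the steps (H3), a Taylor remainder of order $n+1$ (H4), and accurate starting values (H5).

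### 3.1 The Comparison Polynomial

For each $n\le m<M$, choose *any* polynomial $Q_m$ of degree at most $n$, and set

$$
\rho_m=\max_{\lambda_{m-n}\le\lambda\le\lambda_{m+1}}\|\gamma_m(\lambda)-Q_m(\lambda)\|,\qquad \rho=\max_m\rho_m .
$$

Eqs. (2) and (3) show that we must control $P-\gamma_m$. Up to an error $\rho_m$, this function is the polynomial $P-Q_m$, and a polynomial is controlled by its values at the nodes. In those values, $\rho_m$ and the inherited errors $e_j$ enter in the same way. We can therefore treat $\rho$ as one more starting error.

### 3.2 Error Bounds

#### 3.2.1 Local Bound

**Theorem 3.1** (One step, proof in Appendix B.2.1). *Under H1–H3 there is a constant $K$, independent of the grid, with the following property. If $\rho_m$, $\|z-x_m\|$ and all $\|e_j\|$ with $j\in J$ are at most $R$, then*

$$
\|z^+-x_{m+1}\|\le\|z-x_m\|+Kh_mR\le(1+Kh_m)R .
$$

For exact inputs the error is at most $Kh_m\rho_m$. Under H4, taking $Q_m$ to be the Taylor polynomial gives the local error $O(h^{n+2})$.

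#### 3.2.2 Global Bound

**Theorem 3.2** (Global convergence, proof in Appendix B.2.2). *Under H1–H3, the predictor satisfies*

$$
\max_{0\le i\le M}\|e_i\|\le e^{K|I|}\max\{\rho,\|e_0\|,\dots,\|e_n\|\}. \tag{4}
$$

*If H4 and H5 also hold, then $\max_i\|\hat x_i-x_i\|=O(h^{n+1})$.*

Taking $i=M$ gives [1, Theorem 3.3]. The corrector, for which [1] refers to the arguments of [3], requires no new estimate.

**Corollary 3.3** (Corrector, proof in Appendix B.3). *Assume H1–H5, with H5 also holding for the corrected starting values. Then all predicted and corrected points have error $O(h^{n+1})$. This remains true if the corrector is skipped at any set of steps.*

### 3.3 Scope of the Hypotheses

Our hypotheses follow from those used in the original proof, as we verify in Appendix B.1. In two places that proof uses more than its displayed assumptions say.

**Smoothness.** Assumptions B.1 and B.2 of [1] list $n$ continuous derivatives, but the proof uses a Taylor remainder of order $n+1$. That remainder bound is our H4. With only $n$ continuous derivatives, Eq. (4) gives $o(h^n)$.

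**Grid.** Assumption B.3 of [1] reads $\delta_k=\Theta(h_m)$, where $\delta_k=\lambda_{m-k}-\lambda_m$. The accompanying text interprets this as $\delta_k=r_kh_m$ with constants $r_k$, and the proof treats the inverse of the matrix $(r_i^j)$ as bounded. This implies our H3.

No proof can work under the weaker reading in either place.

**Proposition 3.4** (Counterexamples, proof in Appendix C).

*(a) For every $n\ge0$, there is a Lipschitz model with $n$ continuous total derivatives whose final error, on uniform grids with exact starting values, is not $O(h^{n+\delta})$ for any $\delta>0$.*

*(b) For $n=2$, the final error need not tend to zero if H3 is replaced by the conditions $h_m/2\le|\delta_k|\le2h_m$ and $h=O(1/M)$.*

### 3.4 Comparison with Existing Proofs

Unlike [1], we never estimate the errors of the $\hat g^{(k)}$. Relative to the classical interpolation proof, we keep the bound on the Lagrange basis and drop the exact-data interpolant, its remainder formula, and the forcing term in the error recursion. Appendix A gives details and credits.

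## 4 Conclusion

We have derived the global order of DPM-Solver-v3 from one estimate for the polynomial $P-Q_m$. The same estimate gives the local order, convergence with the corrector, and an error bound for nonsmooth models.

**Limitations.** The tools are classical, and our contribution is a shorter arrangement of them. As in the original theorem, the integrals in Eq. (3) are taken to be exact, and the accuracy of the starting values is assumed. The factor $e^{K|I|}$ may be large, so the bound says little about sample quality at very few steps.

## Appendix A. Related Work

### A.1 Interpolation in Diffusion Samplers

DEIS [2] and SA-Solver [4] are built on Lagrange interpolation, and Park et al. [9, Appendix D] interpret UniPC in the same way. Section 2.2 applies this known viewpoint to [1]. Convergence theorems for more recent multistep samplers appear in [9, 10].

### A.2 Comparison with the Analysis of Adams Methods

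The simplest earlier route we know is the consistency-and-stability proof for Adams methods [5, 6]. Hochbruck and Ostermann [7] and Coudière et al. [8] develop it for exponential integrators. Those two papers address harder problems, with stiff or state-dependent linear parts. The table counts only what their approach would need for Eq. (3); compare [8, Lemma 1, Proposition 1 and Corollary 1].

| | Zheng et al. [1] | Classical route | This proof |
|---|---|---|---|
| Use of the grid | Inverse Vandermonde matrix | Lagrange basis bound | Lagrange basis bound |
| Separate analysis with exact inputs | Yes | Yes | No |
| Approximation estimate | Taylor remainder, then each derivative error | Interpolation remainder formula | Taylor remainder |
| Error recursion | Inhomogeneous | Inhomogeneous | Homogeneous |
| Accumulation | Sums of products | Propagated sum or discrete Gronwall lemma | One product |

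Several ideas are borrowed. Subtracting an arbitrary polynomial before bounding an interpolant is the argument of Lebesgue's lemma [11, Chapter 15]. Running maxima of errors appear in [1, 6], and absorbing a forcing term into the unknown is a familiar device in Gronwall arguments. It is also classical that an upper bound on step ratios suffices for Adams methods [5, Section III.5]. No result from these sources is assumed below.

## Appendix B. Proofs

### B.1 Assumptions

All constants are independent of the grid.

#### B.1.1 For the Error Bounds

**H1.** The coefficients $l,s,b$ are continuous on $I$.

**H2.** The model $\epsilon_\theta(x,\lambda)$ is Lipschitz in $x$, uniformly for $\lambda\in I$.

**H3.** There is $\kappa$ such that $\lambda_{m+1}-\lambda_k\le\kappa h_k$ whenever $n\le m<M$ and $m-n\le k\le m$.

H1 and H2 are contained in Assumptions B.2 and B.4 of [1]. H3 is automatic for $n=0$. In general it holds with $\kappa=1+q+\dots+q^n$ if $h_{i+1}\le qh_i$ for all $i$.

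H3 also follows from the grid condition used in [1], namely that the $r_k$ and the inverse of $V=(r_i^j)_{i,j=1}^n$ are bounded. Put $r_0=0$. The product $|\det V|=\prod_{0\le i<j\le n}|r_i-r_j|$ is then bounded away from zero. Its factors are bounded above, so each is at least some $c\in(0,1]$. Hence $h_k\ge ch_m$ for $m-n\le k\le m$, while $\lambda_{m+1}-\lambda_k\le(1+|r_n|)h_m$.

#### B.1.2 For the Rate

**H4.** The degree-$n$ Taylor polynomial $T_m$ of $\gamma_m$ at $\lambda_m$ satisfies $\|\gamma_m(\lambda)-T_m(\lambda)\|\le C_T|\lambda-\lambda_m|^{n+1}$ on $[\lambda_{m-n},\lambda_{m+1}]$.

**H5.** The starting errors satisfy $\|e_i\|=O(h^{n+1})$ for $0\le i\le n$.

H4 is the expansion used to derive [1, Eq. (12)]. H5 is Assumption B.6 of [1], where $e_0=0$. We do not use Assumption B.5 of [1], which is $h=O(1/M)$.

To relate H4 to the model, note that

$$
\gamma_m(\lambda)=e^{\int_{\lambda_0}^{\lambda_m}s}\big(\gamma_0(\lambda)+B_0(\lambda_m)\big),
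$$

where $\gamma_0$ does not depend on the grid. By Taylor's theorem, H4 therefore holds whenever $\epsilon_\theta(x_\lambda,\lambda)$, $l$, $s$ and $b$ have Lipschitz $n$-th derivatives. If those derivatives are only continuous, uniform continuity of $\gamma_0^{(n)}$ gives $\rho=o(h^n)$ for $Q_m=T_m$.

### B.2 Order of Accuracy and Convergence

#### B.2.1 Local

*Proof of Theorem 3.1.* By H1, H2 and compactness of $I$, there is a constant $C$ such that $\|a_m-1\|\le Ch_m$, $\|W_m\|\le C$, and every $g_m(\cdot,\lambda)$ is $C$-Lipschitz.

Fix $\lambda\in[\lambda_m,\lambda_{m+1}]$. For distinct $i,j\in J$ and $k=\min(i,j)$, H3 gives

$$
|\lambda-\lambda_j|\le\lambda_{m+1}-\lambda_k\le\kappa h_k\le\kappa|\lambda_i-\lambda_j|.
$$

The polynomial $P-Q_m$ has degree at most $n$. At each node $\lambda_i$ with $i\in J$, its norm is at most $C\|e_i\|+\rho_m\le(C+1)R$. Lagrange's formula yields

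$$
\|P(\lambda)-\gamma_m(\lambda)\|
\le\rho_m+\Big\|\sum_{i\in J}(P-Q_m)(\lambda_i)\prod_{j\in J\setminus\{i\}}\frac{\lambda-\lambda_j}{\lambda_i-\lambda_j}\Big\|
\le C'R,
$$

where $C'=1+(n+1)\kappa^n(C+1)$. Subtracting Eq. (2) from Eq. (3), we obtain

$$
\|z^+-x_{m+1}\|=\Big\|a_m(z-x_m)-\int_{\lambda_m}^{\lambda_{m+1}}W_m(P-\gamma_m)\,d\lambda\Big\|
\le\|z-x_m\|+C(1+C')h_mR .
$$

Take $K=C(1+C')$. ∎

#### B.2.2 Global

*Proof of Theorem 3.2.* Let $R_m=\max\{\rho,\|e_0\|,\dots,\|e_m\|\}$. For $n\le m<M$, Theorem 3.1 gives

$$
R_{m+1}\le(1+Kh_m)R_m\le e^{Kh_m}R_m .
$$

Hence $R_M\le e^{K|I|}R_n$, which is Eq. (4). Under H4, the choice $Q_m=T_m$ gives $\rho\le C_T((n+1)h)^{n+1}$. With H5, this shows $R_n=O(h^{n+1})$. ∎

### B.3 Corrector

*Proof of Corollary 3.3.* Let $R_m$ be the maximum of $\rho$ and all predicted and corrected errors up to index $m$. By Theorem 3.1, the next predicted point has error at most $R'=(1+Kh_m)R_m$. Applied again with $R=R'$, the theorem bounds the next corrected error by $(1+Kh_m)R'$. If the corrector is skipped, then $\hat x^c_{m+1}=\hat x_{m+1}$ and this bound still holds.

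Thus $R_{m+1}\le(1+Kh_m)^2R_m$. With $Q_m=T_m$ we get $R_M\le e^{2K|I|}R_n=O(h^{n+1})$. ∎

## Appendix C. More Theoretical Analyses

This appendix proves Proposition 3.4 and is not needed for the convergence proof. The original theorem allows coefficients other than the optimal EMS [1, Appendix I.3]. We take $D=1$, $I=[0,1]$, $\alpha_\lambda=1$, $\sigma_\lambda=e^{-\lambda}$ and $l=s=b=0$. Then $a_m=W_m=1$, $B_m=0$ and $g_m=e^{-\lambda}\epsilon_\theta$.

### C.1 Why $n$ Continuous Derivatives Are Not Enough

*Proof of Proposition 3.4(a).* Let $\epsilon_\theta(x,\lambda)=e^\lambda\phi(\lambda)$, where $\phi$ is the Weierstrass-type series

$$
\phi(\lambda)=\sum_{j\ge1}j^{-2}2^{-jn}\cos(2\pi2^j\lambda).
$$

The series and its first $n$ termwise derivatives converge uniformly. So $\phi$ is $C^n$, has period one, and has mean zero. Use the uniform grid with $M=2^N$ and exact starting values.

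On this grid, the integral of $P$ over step $m$ is $h\sum_{k=0}^n\beta_k\phi((m-k)h)$, with fixed weights $\beta_k$ that sum to one. For every integer $m$, define

$$
d_m=h\sum_{k=0}^n\beta_k\phi((m-k)h)-\int_{mh}^{(m+1)h}\phi\,d\lambda .
$$

This expression vanishes when $\phi$ is replaced by a polynomial of degree at most $n$. Taylor's theorem therefore gives $d_m=O(h^{n+1})$.

The average of $\cos(2\pi2^jmh)$ over $0\le m<M$ is $1$ for $j\ge N$ and $0$ for $j<N$. By periodicity,

$$
\sum_{m=0}^{M-1}d_m=h\sum_{m=0}^{M-1}\phi(mh)=\sum_{j\ge N}j^{-2}2^{-jn}\ge\frac{h^n}{N^2}.
$$

The final error $e_M=-\sum_{m=n}^{M-1}d_m$ omits only $n$ of these terms. Hence

$$
|e_M|\ge \frac{h^n}{(\log_2(1/h))^2}-O(h^{n+1}),
$$

which is not $O(h^{n+\delta})$ for any $\delta>0$. ∎

### C.2 Why the Nodes Must Be Separated

*Proof of Proposition 3.4(b).* Let $\epsilon_\theta(x,\lambda)=\pi e^\lambda x$, with exact solution $x_\lambda\equiv0$. For $M\ge3$, put $h=1/(M-1)$ and use the grid $0,\eta,h,2h,\dots,1$, where $0<\eta<h/2$. Every step with $m\ge2$ has $h_m=h$ and $h/2\le|\delta_k|\le2h$. Start from $\hat x_0=\hat x_2=0$ and $\hat x_1=h^3$. Then H1, H2, H4 and H5 hold, and

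$$
\hat x_3=-\pi h^3\int_h^{2h}\frac{\lambda(\lambda-h)}{\eta(\eta-h)}\,d\lambda=\frac{5\pi h^6}{6\eta(h-\eta)} .
$$

Fix $M$ and let $\eta\to0$. The weights of all later steps tend to those of the uniform grid. Hence $\eta\hat x_M\to\frac56\pi h^5u_M$, where $u_1=u_2=0$, $u_3=1$ and

$$
u_{m+1}=u_m-\frac{\pi h}{12}(23u_m-16u_{m-1}+5u_{m-2})\qquad(m\ge3).
$$

The number $u_M$ is a polynomial in $\pi h$ with rational coefficients and constant term $1$. Since $h$ is rational and $\pi$ is transcendental, $u_M\ne0$. For each $M$ we can therefore choose $\eta$ so small that $|e_M|\ge1$. ∎
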